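\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Matching Algorithms and Lower Bounds for Robust\\ Linear Regression under Every Noise Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider linear regression in $\R^d$ with Gaussian covariates of unknown covariance and an $\eps$-fraction of outliers. Diakonikolas, Kong and Stewart found a computational barrier for this problem: efficient Statistical Query (SQ) algorithms with subquadratic sample size have error $\Omega(\sqrt{\eps})$, although error $O(\eps)$ is information-theoretically possible. They took the observation noise to be Gaussian. We ask how the barrier depends on the noise, and we locate it for every noise distribution $\nu$. Let $J_\nu(a)$ be $a^2$ times the Fisher information of $\nu*\normal(0,a^2)$, let $\rho_\nu(t)=\sup\{a:J_\nu(a)\le t\}$, and let $\kappa\ge2$ bound the condition number.
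\begin{itemize}
\item One polynomial-time algorithm, which is not told $\nu$, attains error $\max\{\delta,\rho_\nu(O(\kappa\eps))\}$ for any $\delta>0$. It uses $\tilde O((d+K)/\eps)$ samples, where $K$ depends only on $\nu,\eps,\delta$ and is $O(\log(1/\eps))$ for log-concave noise.
\item For every $\nu$, even a known one, an SQ algorithm that makes $M$ queries and has error below $\rho_\nu(\kappa\eps/100)$ needs the accuracy of $\Omega(\eps^2d^2/\log^2M)$ samples, provided that $d\gg\eps^{-3}\log M$.
\end{itemize}
For bounded $\kappa$, it follows that $\sqrt\eps$ is the right order exactly when $\nu$ has finite Fisher information. Every exponent between $1/2$ and $1$ occurs for some log-concave noise. For uniform or exponential noise the barrier disappears, and the optimal error $O(\eps)$ is attained in polynomial time with $\tilde O(d/\eps)$ samples.
\end{abstract}

\section{Introduction}

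\subsection{Background and Problem Definition}

Since the work of \cite{DKK16,LRV16}, many high-dimensional estimation problems have been solved efficiently in the presence of outliers. Linear regression with unknown covariance is a basic case in which efficiency has a statistical price. With standard Gaussian noise and an $\eps$-fraction of outliers, $O(d/\eps^2)$ samples determine the regression vector to within $O(\eps)$ \cite{Gao20}. Diakonikolas, Kong and Stewart \cite{DKS19} nearly matched this error in polynomial time with $\tilde O(d^2/\eps^2)$ samples. They also proved that efficient SQ algorithms need almost $d^2$ samples to get below $\sqrt\eps$, even if $\frac12I\preceq\Sigma\preceq I$. Later algorithms reached $O(\sqrt\eps)$ with $\tilde O_\eps(d)$ samples for broad classes of noise \cite{PJL20,CAT20,JLST21,ABCS26}, and the lower bound is the evidence that this rate is optimal.

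In \cite{DKS19}, Gaussian noise is adopted as a simplification. Their hard instance uses it in an essential way, however, because it is built on the fact that $X$ given $y$ is again Gaussian. We keep their model and let the noise be arbitrary.

\begin{definition}\label{def:model}
Fix $\kappa\ge2$ and a probability distribution $\nu$ on $\R$. A clean sample is a pair $(X,y)$ with
\[
X\sim\normal(0,\Sigma),\qquad y=\beta\cdot X+\eta,\qquad \eta\sim\nu\text{ independent of }X,
\]
where $\beta\in\R^d$ and $\kappa^{-1}I\preceq\Sigma\preceq I$ are unknown. An \emph{$\eps$-corrupted} set of size $n$ arises when an adversary sees $n$ independent clean samples and overwrites at most $\eps n$ of them. The error of an estimate $\widehat\beta$ is $\|\widehat\beta-\beta\|_\Sigma$, where $\|u\|_\Sigma^2=u^T\Sigma u$.
\end{definition}

We do not assume that $\nu$ has a density, a mean or any symmetry. For bounded $\kappa$, our error is within a constant factor of the Euclidean error. The lower bounds will hold in Huber's model, where samples are drawn from $(1-\eps)Q+\eps N$ for the clean distribution $Q$ and an arbitrary $N$. An adversary with budget $2\eps$ can imitate this model with high probability. Our question is the following.

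\begin{quote}
\emph{For a given noise distribution $\nu$, what is the least error that an efficient algorithm can attain with a subquadratic number of samples? For which $\nu$ is there a barrier at all?}
\end{quote}

\subsection{Our Results and Techniques}

The answer is expressed through a one-dimensional quantity. Write $\mathcal I(\nu)=\int (f')^2/f$ for the Fisher information of $\nu$ if it has an absolutely continuous density $f$, and set $\mathcal I(\nu)=\infty$ otherwise.

\begin{definition}\label{def:J}
Let $\eta\sim\nu$ and $Z\sim\normal(0,1)$ be independent. For $a,t>0$, define
\[
J_\nu(a)=\E\big[\E[Z\mid\eta+aZ]^2\big]=a^2\,\mathcal I\big(\nu*\normal(0,a^2)\big),
\qquad
\rho_\nu(t)=\sup\{a>0:J_\nu(a)\le t\},
\]
with $\sup\emptyset=0$.
\end{definition}

An estimate with error $a$ has residual $\eta+aZ$, where $Z$ is the normalized covariate in the direction of the error. Thus $J_\nu(a)\le1$ is the fraction of the variance of $Z$ that the residual explains. It need not be monotone in $a$, and $\rho_\nu$ can jump. We show that the answer to our question is $\rho_\nu(\Theta(\kappa\eps))$, with universal constants.

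\subsubsection{Robust Learning Algorithm}

\begin{theorem}[Algorithm for Arbitrary Noise]\label{thm:alg}
There are a universal constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Its input consists of $\kappa\ge2$, $0<\eps\le1/(C\kappa)$, $\delta>0$, $0<\tau<1/2$, a positive integer $K$, and an $\eps$-corrupted set of size $\Omega\big(\frac{d+K}{\eps}\polylog\frac{dK}{\eps\tau}\big)$. With probability at least $1-\tau$, it returns $\widehat\beta$ and a number $A$ such that $\|\widehat\beta-\beta\|_\Sigma\le A$. On the same event,
\[
A\le\max\{\delta,\ \rho_\nu(C\kappa\eps)\}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\nu$ is arbitrary and $K\ge C\big(W/\delta+\sqrt{\log(1/\eps)}\big)/\sqrt\eps$, where some interval of length $W$ has $\nu$-mass at least $1-\eps$;
\item[(b)] $\nu$ is a mixture of $k$ unimodal distributions, point masses included, and $K\ge C(k/\eps)\log(k/\eps)$;
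\item[(c)] $\nu$ is log-concave and $K\ge C\log(1/\eps)$.
\end{itemize}
\end{theorem}

The running time is polynomial in the size of the data and $\log(1/\delta)$. The sample size does not depend on $\|\beta\|_2$, and in cases (b) and (c) it does not depend on $\delta$. The choice $K=d$ uses $\tilde O(d/\eps)$ samples and covers any fixed $\nu,\eps,\delta$ once $d$ is large. The radius $A$ is a valid error bound even if $K$ is too small.

\paragraph{Intuition behind the Algorithm.}
Take $\nu$ uniform on $[-1,1]$ and $\kappa=2$, and let $b$ be an estimate with small error $a$. About an $a$-fraction of the residuals $y-b\cdot X$ exceed $1$. The covariates of those samples have a mean of \emph{constant} length, pointing along $\Sigma(\beta-b)$. If $a\gg\eps$, only a small fraction of these samples are outliers. A robust mean estimator that uses nothing but an upper bound on the covariance then finds a descent direction. Progress therefore continues until $a=O(\eps)$.

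For unknown $\nu$, we must discover which residuals are informative, and with which sign. To do this, we append a covariate $G\sim\normal(0,1)$ of our own and add $AG$ to the residual, where $A$ is our current bound on the error. For every bounded function $\psi$, the resulting residual $R$ satisfies
\begin{equation}\label{eq:ratio}
A\,\E[\psi(R)X]=\E[\psi(R)G]\;\Sigma(\beta-b).
\end{equation}
So a function that predicts $G$ also reveals the gradient $\Sigma(\beta-b)$, including its sign and length. The adversary cannot corrupt $G$, which lets us fit $\psi$ by plain least squares over bounded step functions with $K$ pieces. A robust estimate of the left side of \eqref{eq:ratio} then gives the gradient up to an error of order $A\sqrt{\eps/J_\nu}$. This suffices for progress whenever $J_\nu\gg\kappa\eps$.

\subsubsection{Statistical Query Lower Bounds}

An SQ algorithm accesses the data only through approximate expectations of bounded functions; see Section~\ref{sec:sq}. The next theorem shows that the stopping point of our algorithm is a barrier for this whole class, separately for each $\nu$.

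\begin{theorem}[SQ lower bound, informal version of Theorem~\ref{thm:sq}]\label{thm:sq-informal}
For every $\nu$, an SQ algorithm whose error on all instances with noise $\nu$ is bounded by a number less than $\rho_\nu(\kappa\eps/100)$ must make $2^{d^{\Omega(1)}}$ queries, or use the accuracy of nearly $\eps^2d^2$ samples.
\end{theorem}

Following \cite{DKS19}, we hide $\beta$ in a direction of low variance. We then add outliers so that, for each $y$, the first three moments of $X$ given $y$ are those of $\normal(0,I)$. Cancelling the conditional means costs a total outlier mass of about $J_\nu(a)/\kappa$. The difficulty for general noise lies in the second moment. The conditional variance of $X$ can be far above $1$ for some values of $y$, and bringing it down there takes a large mass of outliers. We prove that, for every $\nu$, the total excess is at most a constant times $J_\nu(a)$ (Lemma~\ref{lem:key}). The same lemma bounds the covariance of $\psi(R)X$ in the algorithm. This is why the two bounds match with no logarithmic loss.

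\subsubsection{When There Is a Barrier}

\begin{corollary}\label{cor:examples}
The following hold. In (i)--(iii), $\nu$ is fixed and $\eps\to0$.
\begin{itemize}
\item[(i)] For every $\nu$, we have $\rho_\nu(\eps)/\sqrt\eps\to\mathcal I(\nu)^{-1/2}$. In particular, $\rho_\nu(\eps)=o(\sqrt\eps)$ if and only if $\mathcal I(\nu)=\infty$.
\item[(ii)] If $\nu$ has a log-concave density $f$, the information-theoretically optimal error is $\Theta(\eps)$. If $f$ has a jump, then $\rho_\nu(\eps)=\Theta(\eps)$. If $f$ is continuous on $\R$, then $\rho_\nu(\eps)/\eps\to\infty$.
\item[(iii)] If $\nu$ is the Gamma distribution with shape $\theta\in[1,2)$, then $\rho_\nu(\eps)=\Theta(\eps^{1/\theta})$.
\item[(iv)] Let $\eta$ be $0$ with probability $p\le1/2$ and standard Gaussian otherwise. For universal constants $c,C$, we have $\rho_\nu(\eps)=0$ if $\eps\le cp^{4/3}$, and $\rho_\nu(\eps)=\Theta(\sqrt\eps)$ if $Cp^{4/3}\le\eps\le1/2$. Exact recovery is information-theoretically possible whenever $\eps\le cp$.
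\end{itemize}
\end{corollary}

For bounded $\kappa$ and log-concave noise, a gap between efficient and unrestricted estimation therefore exists exactly when the density is continuous. The table lists orders of magnitude for $\kappa=2$. The lower bounds in its last column are for SQ algorithms.

\begin{center}
\begin{tabular}{l|c|c}
Noise & Unrestricted & Efficient, subquadratic\\\hline
Gaussian, Laplace, logistic & $\eps$ & $\sqrt\eps$\\
Gamma with shape $1<\theta<2$ & $\eps$ & $\eps^{1/\theta}$\\
Uniform, exponential, truncated Gaussian & $\eps$ & $\eps$\\
A $p$-fraction of exact labels, $\eps\ll p^{4/3}$ & $0$ & any $\delta>0$\\
A $p$-fraction of exact labels, $p^{4/3}\ll\eps\ll p$ & $0$ & $\sqrt\eps$
\end{tabular}
\end{center}

\subsection{Comparison to Prior Work}

The closest results are those of \cite{DKS19} and of Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS26}. For noise of variance $\sigma^2$ and bounded kurtosis, and for $\kappa\eps\lesssim1$, the latter paper attains error $O(\sigma\sqrt{\kappa\eps})$ with $\tilde O(d/\eps^4)$ samples. For Gaussian noise, it shows that improving this error requires $d^2/(\sqrt\kappa\,e^{O(1/\eps)})$ samples in the SQ model. We go beyond these results in three ways.

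(1) To our knowledge, no earlier efficient algorithm for Definition~\ref{def:model} with sample size subquadratic in $d$ was shown to beat the rate $\sqrt\eps$ for any noise with a density. Theorem~\ref{thm:alg} does so whenever the Fisher information is infinite. For uniform noise, it improves $\sigma\sqrt{\kappa\eps}$ to $\sigma\kappa\eps$. Our running time is polynomial, whereas that of \cite{ABCS26} is nearly linear.

(2) Our lower bound applies to each noise distribution, and its sample bound is $\eps^2d^2$ up to logarithms of the number of queries. This removes the factor $e^{O(1/\eps)}$ of \cite{DKS19,ABCS26} even for Gaussian noise. The scale $\eps^2d^2$ also appears in the lower bounds of \cite{DHPT24} for mean and covariance estimation.

(3) If $\kappa\eps\ge100$, then $\rho_\nu(\kappa\eps/100)=\infty$, so nearly $\eps^2d^2$ samples are needed for any finite error. For large $\kappa\eps$, \cite{ABCS26} prove a low-degree bound of $\tilde\Omega(\min\{d\eps^2\kappa^2,\eps^2d^2\})$ and ask whether an algorithm can match the first term. For fixed $\eps$ and $\kappa\le d^{1/2-\Omega(1)}$, no efficient SQ algorithm can.

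Adaptation to the noise is well studied when there are no outliers. The equation $J_\nu(a)=d/n$ describes optimal convex M-estimation in the work of Bean, Bickel, El Karoui and Yu \cite{BBEY13}. Our results say that outliers act as though $d/n$ were $\kappa\eps$. Smoothed Fisher information also governs finite-sample location estimation \cite{GLPV22}, and \cite{FKXS24} learn a regression loss by score matching. Compton and Schramm \cite{CS26} adapt to symmetric log-concave noise. For the noise in Corollary~\ref{cor:examples}(iv), they identify the computational threshold $d/n\approx p^{4/3}$, so that exponent is theirs. These works do not allow corrupted covariates.

Several of our tools are borrowed. Predicting injected noise is denoising score matching \cite{Vin11}, and averaging covariates over slices of a response is sliced inverse regression \cite{Li91}. Descent with robust gradients comes from \cite{PSBR20,DKK19}, and its analysis in the $\Sigma$-norm is in the spirit of \cite{JLST21}. Our mean estimator is a standard spectral reweighting \cite{DKK16,SCV18}. Reusing one sample through conditions that are uniform in the current estimate follows \cite{DKS19}. The hidden-direction construction is from \cite{DKS17}. We analyze it by the Hermite method of \cite{DKRS23}, which needs no bound on the $\chi^2$-divergence. That method was adapted to regression with discrete noise and no outliers in \cite{DGK25}.

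\subsection{Structure of this Paper}

Section~\ref{sec:alg} proves the structural lemma and presents the algorithm. Section~\ref{sec:sq} gives the lower bound. The appendices contain the proofs of the supporting statements and of Corollary~\ref{cor:examples}.

\section{Robust Algorithm for Arbitrary Noise}\label{sec:alg}

\subsection{Notation}

Unless stated otherwise, implicit constants are universal. We drop the subscript $\nu$ from $J_\nu$. For $a>0$, let $R=\eta+aZ$, let $f_a$ be its density, and let
\[
m(r)=\E[Z\mid R=r]=-af_a'(r)/f_a(r).
\]
Then $J(a)=\E[m(R)^2]$. Let $\Psi_K$ be the set of functions that are constant on each part of some partition of $\R$ into at most $K$ intervals. Let $\Psi_\infty$ be the set of bounded Borel functions. With $0/0=0$, define
\[
J_K(a)=\sup_{\psi\in\Psi_K}\frac{\E[\psi(R)Z]^2}{\E[\psi(R)^2]}.
\]
By Cauchy--Schwarz, $J_\infty=J$. For finite $K$, $J_K(a)$ is the supremum over partitions of $\E[\mu(R)^2]$, where $\mu(R)$ is the conditional mean of $Z$ given the part that contains $R$.

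\subsection{A Structural Lemma}

The quantity $J_K$ involves only the conditional mean of $Z$. The next lemma shows that it also controls the conditional tails.

\begin{lemma}\label{lem:key}
Let $\nu$ be arbitrary, $a>0$ and $1\le K\le\infty$, and write $J_K=J_K(a)$.
\begin{itemize}
\item[(i)] If $g\in\Psi_K$ takes values in $[0,1]$ and $p=\E[g(R)]$, then
\[
\E[g(R)Z^2]\le1.1p+4.6\sqrt{pJ_K}+0.6J_K.
\]
\item[(ii)] Some $\psi^*\in\Psi_K$ with $|\psi^*|\le1$ satisfies $\E[\psi^*(R)Z]=30\,\E[\psi^*(R)^2]$ and $\E[\psi^*(R)^2]\ge J_K/4500$. Also, $\E[\min\{m(R)^2,1\}]\ge J(a)/4500$.
\item[(iii)] The function $D(r)=\big(\E[\cosh(Z/2)\mid R=r]-\frac{19}{16}\big)_+$ satisfies $\E[D(R)]\le2J(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $g$ as in (i), and let $N(s)=\E[g(R+as)]=\E[g(R)e^{sZ-s^2/2}]$. Differentiating the Gaussian density gives $N'(s)=\E[g(R+as)Z]$. Translates of $g$ belong to $\Psi_K$ and $g^2\le g$, so $|N'(s)|\le\sqrt{J_KN(s)}$. Hence $\sqrt N$ is $(\sqrt{J_K}/2)$-Lipschitz. Evaluating at $s=\pm1/2$ gives
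\begin{equation}\label{eq:cosh}
\E[g(R)\cosh(Z/2)]\le e^{1/8}\big(\sqrt p+\sqrt{J_K}/4\big)^2.
\end{equation}
Part (i) follows from \eqref{eq:cosh} and $z^2\le8(\cosh(z/2)-1)$.

For (ii), choose a partition whose conditional mean $\mu$ has $\E[\mu(R)^2]\ge0.96J_K$. If $K=\infty$, take $\mu=m$. Let $g=\one\{|\mu|>30\}$, so that $p\le J_K/900$. Jensen's inequality and (i) give
\[
\E[g(R)\mu(R)^2]\le\E[g(R)Z^2]\le0.76J_K.
\]
Thus $\E[(1-g(R))\mu(R)^2]\ge J_K/5$, and $\psi^*=(1-g)\mu/30$ has the stated properties. When $K=\infty$ we have $(\psi^*)^2\le\min\{m^2,1\}$, which gives the second claim.

For (iii), apply \eqref{eq:cosh} with $K=\infty$ and $g=\one\{D>0\}$. Since $(x+y)^2\le\frac{26}{25}x^2+26y^2$,
\[
\E[D(R)]\le e^{1/8}\Big(\frac{26}{25}p+\frac{26}{16}J(a)\Big)-\frac{19}{16}p\le2J(a).\qedhere
\]
\end{proof}

\subsection{Main Algorithm}

Let $(X_i,y_i)_{i\le n}$ be the clean samples and $(X_i',y_i')_{i\le n}$ the corrupted ones. Let $E$ be the set of overwritten indices. After receiving the data, the algorithm draws independent $G_1,\dots,G_n\sim\normal(0,1)$, once. It then calls Algorithm~\ref{alg:improve} repeatedly on the same data. Here $C_1$ is a sufficiently large universal constant.

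\begin{algorithm}
\caption{\textsc{Improve}$(b,A)$}\label{alg:improve}
\begin{algorithmic}[1]
\State \textbf{input:} $b\in\R^d$ and $A>0$ with $\|\beta-b\|_\Sigma\le A$
\State Let $r_i'=y_i'-b\cdot X_i'+AG_i$ for each $i$.
\State \label{step:fit}Find $\psi\in\Psi_K$ with $|\psi|\le1$ maximizing $\frac1n\sum_i\big(2\psi(r_i')G_i-\psi(r_i')^2\big)$. Call the maximum $\lambda$.
\If{$\lambda<C_1\kappa\eps$} \textbf{return} \textsc{Stop}.\EndIf
\State \label{step:sdp}Let $V_i'=\psi(r_i')X_i'$. Among $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\eps)n$, find one that minimizes $\|\frac1n\sum_iw_iV_i'V_i'^T\|_2$ to within an additive $\eps$.
\State \textbf{return} $b'=b+A\,\big(\sum_iw_iV_i'\big)\big/\big(\sum_i\psi(r_i')G_i\big)$.
\end{algorithmic}
\end{algorithm}

Step~\ref{step:fit} takes $O(Kn^2)$ operations by dynamic programming over the sorted residuals, with equal residuals kept together. Indeed, the best value of $\psi$ on an interval is the average of the corresponding $G_i$, clipped to $[-1,1]$. Step~\ref{step:sdp} is a semidefinite program.

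The analysis uses the following conditions on the clean triples $S=\{(X_i,G_i,y_i)\}$. We write $\E_S$ for an average over $S$, and $\E$ for an expectation over a fresh triple $(X,G,y)$. The corresponding $L^2$ norms are $\|\cdot\|_S$ and $\|\cdot\|$. Let $\widetilde X=(\Sigma^{-1/2}X,G)\sim\normal(0,I_{d+1})$.

\begin{definition}\label{def:good}
The set $S$ is \emph{$(\eps,K)$-good} if at most $n/4$ indices have $|y_i|<\|\beta\|_\Sigma/4$, and the following holds. For all $b\in\R^d$, $A>0$, $\psi\in\Psi_K$ with $|\psi|\le1$, and unit $u\in\R^{d+1}$, the functions $R=y-b\cdot X+AG$ and $F=\psi(R)(u\cdot\widetilde X)$ satisfy:
\begin{itemize}
\item[(i)] $\big|\|\psi(R)\|_S-\|\psi(R)\|\big|\le\sqrt\eps$;
\item[(ii)] $|\E_SF-\E F|\le\sqrt\eps\,\|\psi(R)\|+\eps$;
\item[(iii)] $\|F\|_S\le\|F\|+\sqrt\eps$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:good}
If $\eps\le1/4$ and $n$ is at least a sufficiently large multiple of $\eps^{-1}\log^3(1/\eps)\big((d+K)\log n+\log(1/\tau)\big)$, then $S$ is $(\eps,K)$-good with probability at least $1-\tau/2$.
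\end{proposition}

On a good set, each call either makes progress or finds a scale at which $J_K$ is small.

\begin{proposition}\label{prop:step}
Suppose that $S$ is $(\eps,K)$-good, that $\sum_{i\in E}|G_i|\le2\eps n$, and that $\|\beta-b\|_\Sigma\le A$. Then one of the following holds:
\begin{itemize}
\item[(i)] \textsc{Improve}$(b,A)$ returns \textsc{Stop}, and $J_K(a)=O(\kappa\eps)$ for some $a\ge A$;
\item[(ii)] it returns $b'$ with $\|\beta-b'\|_\Sigma\le A\sqrt{1-1/(2\kappa)}$.
\end{itemize}
\end{proposition}

It remains to know that $K$ pieces capture the information in $J$.

\begin{proposition}\label{prop:pieces}
In each of the cases (a)--(c) of Theorem~\ref{thm:alg}, we have $J(a)=O(J_K(a)+\eps)$ for all $a\ge\delta$.
\end{proposition}

These three propositions are proved in Appendices~\ref{app:good}--\ref{app:pieces}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The set $E$ is independent of the $G_i$. By Gaussian concentration, $\sum_{i\in E}|G_i|\le2\eps n$ except with probability $e^{-\eps n/2}\le\tau/2$. Assume that this holds and that $S$ is good.

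Start with $b=0$ and with $A$ equal to four times the median of the $|y_i'|$. Fewer than half of the $|y_i'|$ are below $\|\beta\|_\Sigma/4$, so $\|\beta-b\|_\Sigma\le A$. While $A>\delta$, call \textsc{Improve}$(b,A)$. If it returns \textsc{Stop}, leave the loop. Otherwise, replace $b$ by $b'$ and multiply $A$ by $\sqrt{1-1/(2\kappa)}$. Output the final pair $(b,A)$.

By Proposition~\ref{prop:step}, the inequality $\|\beta-b\|_\Sigma\le A$ holds throughout. The number of calls is $O(\kappa\log(2+A_0/\delta))$, where $A_0$ is the initial value of $A$. If the final $A$ exceeds $\delta$, then the last call returned \textsc{Stop}. Propositions~\ref{prop:step} and~\ref{prop:pieces} then give some $a\ge A$ with $J(a)\le C\kappa\eps$. Hence $A\le\rho_\nu(C\kappa\eps)$.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

A query is a measurable function $g:\R^d\times\R\to[0,1]$. If $g$ has mean $\mu$ under the input distribution, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$ \cite{FGR17}. This is the accuracy that $n$ samples provide.

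\begin{theorem}\label{thm:sq}
There are universal constants $c,C>0$ such that the following holds. Let $\nu$ be any distribution on $\R$, let $\kappa\ge2$ and $0<\eps<1/2$, and let $a>0$ satisfy $J_\nu(a)\le\kappa\eps/100$. Suppose that
\[
M\ge2,\qquad d\ge C\eps^{-3}\log M,\qquad n\le c\,\eps^2d^2/\log^2M.
\]
For every randomized algorithm making at most $M$ queries, there are an instance in Huber's model with noise $\nu$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, and a valid $\mathrm{VSTAT}(n)$ oracle, on which $\|\widehat\beta-\beta\|_\Sigma\ge a$ with probability at least $2/5$.
\end{theorem}

Let $P$ be the distribution of $(T,y)=(Z/\sqrt\kappa,\ \eta+aZ)$, and let $P_y$ be the conditional distribution of $T$ given $y$. We first construct the outliers in the hidden direction.

\begin{lemma}\label{lem:match}
There are a function $w:\R\to[\eps/2,\infty)$ with $\E_P[w(y)]=\eps/(1-\eps)$ and distributions $B_y$ such that, for every $y$, the mixture $(P_y+w(y)B_y)/(1+w(y))$ has first three moments $0,1,0$. Each $B_y$ is supported on two points of magnitude at most $C_2\sqrt{1+1/w(y)}$, where $C_2\ge3$ is universal.
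\end{lemma}

\begin{proof}
Let $w(y)=w_0+16(m(y)^2+D(y))/\kappa$, with $D$ as in Lemma~\ref{lem:key}. The second term has mean at most $48J(a)/\kappa\le\eps/2$. So the constant $w_0$ that gives the required mean is at least $\eps/2$.

Fix $y$, and write $w=w(y)$, $\Gamma=1+1/w$ and $t_k=\E_P[T^k\mid y]$. We have $\E[\cosh(Z/2)\mid y]\le\frac{19}{16}+D(y)$. Using $z^2\le8(\cosh(z/2)-1)$, $|z|^3=O(\cosh(z/2))$ and $\kappa\ge2$, we get
\[
t_1^2\le\frac w{16},\qquad t_2\le\frac{3/2+8D(y)}\kappa\le\frac34+\frac w2,\qquad|t_3|=O(1+w).
\]
The distribution $B_y$ must have moments $b_1=-t_1/w$, $b_2=(1+w-t_2)/w$ and $b_3=-t_3/w$. These satisfy $b_1^2\le\Gamma/16$, $\Gamma/4\le b_2\le\Gamma$ and $|b_3|=O(\Gamma)$. The required variance $s^2=b_2-b_1^2$ therefore lies in $[3\Gamma/16,\Gamma]$. The required third central moment is $\gamma=b_3-3b_1s^2-b_1^3=O(\Gamma^{3/2})$.

Let $z_-<0<z_+$ be the roots of $z^2-(\gamma/s^2)z-s^2$. Both have magnitude $O(\sqrt\Gamma)$. The mean-zero distribution on $\{z_-,z_+\}$ has variance $-z_-z_+=s^2$ and third moment $s^2(z_-+z_+)=\gamma$. Let $B_y$ be its translate by $b_1$.
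\end{proof}

Let $N$ be the distribution that draws $y$ with density $\frac{1-\eps}\eps w(y)f_a(y)$ and then draws $T\sim B_y$. Put $P'=(1-\eps)P+\eps N$. Under $P'$, the label has density $(1-\eps)(1+w)f_a$, and $T$ given $y$ follows the mixture in Lemma~\ref{lem:match}.

For a unit vector $v$, let $Q_v'$ be the distribution of $(Tv+X^\perp,y)$, where $(T,y)\sim P'$ and $X^\perp\sim\normal(0,I-vv^T)$ are independent. This is an $\eps$-contamination of the regression model with noise $\nu$ and
\[
\Sigma_v=I-(1-1/\kappa)vv^T,\qquad\beta_v=a\sqrt\kappa\,v.
\]
Let $Q_0$ be the product of $\normal(0,I)$ and the distribution of $y$ under $P'$. The next lemma, proved in Appendix~\ref{app:query}, shows that a single query rarely separates $Q_v'$ from $Q_0$.

\begin{lemma}\label{lem:query}
Let $p\ge2$ be even, and let $d$ be at least a sufficiently large multiple of $p/\eps^3$. Let $g$ be a query with mean $\mu_0$ under $Q_0$ and mean $\mu_v$ under $Q_v'$. If $v$ is uniform on the unit sphere, then
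\[
\big(\E_v|\mu_v-\mu_0|^p\big)^{1/p}=O\Big(\frac p{\eps d}\Big)\sqrt{\mu_0(1-\mu_0)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Run the algorithm, answering each query with its mean under $Q_0$. The queries and the output of this run are independent of $v$. Let $p$ be the least even integer with $p\ge\ln(10M)$. By Lemma~\ref{lem:query} and Markov's inequality, if $c$ is small enough, each query satisfies
\[
x:=|\mu_v-\mu_0|\le\sqrt{\mu_0(1-\mu_0)/(2n)}
\]
except with probability $e^{-p}\le1/(10M)$. In that case
\[
x^2\le\frac{\mu_v(1-\mu_v)+x}{2n}\le\frac{\max\{\mu_v(1-\mu_v),\,x\}}n,
\]
so $\mu_0$ is a valid $\mathrm{VSTAT}(n)$ answer for $Q_v'$.

Let the oracle for $Q_v'$ answer $\mu_0$ when this is valid, and $\mu_v$ otherwise. With probability at least $9/10$, the algorithm then reproduces the run above. Since $\Sigma_{-v}=\Sigma_v$ and $\|\beta_v-\beta_{-v}\|_{\Sigma_v}=2a$, any fixed output has error at least $a$ for one of $v$ and $-v$. The error is thus at least $a$ with probability at least $1/2-1/10$ over $v$ and the algorithm's coins. Some fixed $v$ attains this bound.
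\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:good}: Deterministic Regularity Conditions}\label{app:good}

We use the relative deviation inequalities of Vapnik and Chervonenkis, in the following form implied by \cite[Theorem 5.1]{BBL05}.

\begin{fact}\label{fact:vc}
Suppose that a class $\mathcal C$ of sets picks out at most $\Pi$ subsets of any $2n$ points. If $S$ consists of $n$ i.i.d.\ samples, then with probability at least $1-\tau$, every $U\in\mathcal C$ satisfies $|\sqrt{\Pr_S[U]}-\sqrt{\Pr[U]}|\le2\sqrt{\log(8\Pi/\tau)/n}$.
\end{fact}

Let $\zeta=c\eps/\log^3(1/\eps)$ for a small constant $c$. By assumption, $n\zeta$ is at least a large multiple of $(d+K)\log n+\log(1/\tau)$.

Let $\mathcal C$ consist of the sets $\{\xi\in\R^{d+2}:(z\cdot\xi,z'\cdot\xi)\in U\}$, where $z,z'\in\R^{d+2}$ and $U$ is a union of at most $2K$ products of two intervals. On $2n$ points, the ordering of the values $z\cdot\xi$, including ties, is determined by the signs of $O(n^2)$ linear forms in $z$. So there are $n^{O(d)}$ orderings. Given the orderings for $z$ and $z'$, each product of intervals picks out one of $n^{O(1)}$ subsets. Thus $\log\Pi=O((d+K)\log n)$, and with probability at least $1-\tau/4$,
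\begin{equation}\label{eq:vc}
\Big|\sqrt{\Pr\nolimits_S[U]}-\sqrt{\Pr[U]}\Big|\le\sqrt\zeta\qquad\text{for all }U\in\mathcal C.
\end{equation}
Conditioning on $\eta$ shows that $\Pr[|y|<\|\beta\|_\Sigma/4]\le1/5$. Hence \eqref{eq:vc} gives the condition on the labels.

Suppose that $|H|\le L$, and that the sets $\{H>t\}$, $\{H<-t\}$ and $\{|H|>t\}$ lie in $\mathcal C$ for all $t>0$. Since $\|H\|^2=\int_0^L2t\Pr[|H|>t]\,dt$, the triangle inequality in $L^2(2t\,dt)$ gives
\begin{equation}\label{eq:H2}
\big|\|H\|_S-\|H\|\big|\le L\sqrt\zeta.
\end{equation}
Also, \eqref{eq:vc} implies $|\Pr_S[U]-\Pr[U]|\le2\sqrt{\zeta\Pr[U]}+\zeta$. Bound $\Pr[|H|>t]$ by $1$ for $t\le L\sqrt\zeta$, and by $\|H\|^2/t^2$ for larger $t$. This gives
\begin{equation}\label{eq:H1}
|\E_SH-\E H|\le2\int_0^L\Big(2\sqrt{\zeta\Pr[|H|>t]}+\zeta\Big)dt\le2\sqrt\zeta\log(1/\zeta)\|H\|+6L\zeta.
\end{equation}
Condition (i) is \eqref{eq:H2} with $H=\psi(R)$ and $L=1$.

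Now set $L=\sqrt{2\log(4/\zeta)}$, and let $H$ be $\psi(R)$ times the value of $u\cdot\widetilde X$ clipped to $[-L,L]$. Both $R$ and $u\cdot\widetilde X$ are linear in $(X,G,y)$, so the level sets of $H$ lie in $\mathcal C$. Moreover,
\[
\|H\|\le\min\{\|F\|,L\|\psi(R)\|\},\qquad|F-H|\le|\psi(R)|\,e_u,\quad\text{where }e_u=(|u\cdot\widetilde X|-L)_+.
\]

We have $\|e_u\|^2\le4e^{-L^2/2}=\zeta$. For fixed $u$, the norm $\|e_u\|_S$ is an $n^{-1/2}$-Lipschitz function of $n$ standard Gaussians. It therefore exceeds $2\sqrt\zeta$ with probability at most $e^{-n\zeta/2}$. Take a union bound over a $\sqrt\zeta$-net of the sphere of size at most $(3/\sqrt\zeta)^{d+1}$. Except with probability $e^{-\Omega(n)}$, we also have $\|z\cdot\widetilde X\|_S\le2\|z\|_2$ for all $z$. Hence, with probability at least $1-\tau/4$, every unit $u$ has $\|e_u\|_S\le4\sqrt\zeta$.

On these events, Cauchy--Schwarz and \eqref{eq:H2} give
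\[
|\E_S(F-H)|+|\E(F-H)|\le5\sqrt\zeta\,\|\psi(R)\|+4\zeta.
\]
Together with \eqref{eq:H1}, this yields
\[
|\E_SF-\E F|=O\big(\sqrt\zeta\log^{3/2}(1/\zeta)\big)\|\psi(R)\|+O(L\zeta).
\]
Finally, $\|F\|_S\le\|H\|_S+\|e_u\|_S\le\|F\|+(L+4)\sqrt\zeta$. For small enough $c$, these two bounds are conditions (ii) and (iii). \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

Let $\Delta=\beta-b$ and $a=(\|\Delta\|_\Sigma^2+A^2)^{1/2}\in[A,\sqrt2A]$, and write $J_K=J_K(a)$. The vector $\theta=(\Sigma^{1/2}\Delta,A)/a$ has unit length, and $R=\eta+aZ$ with $Z=\theta\cdot\widetilde X$. For $\psi\in\Psi_K$ with $|\psi|\le1$, put
\[
s=\E[\psi(R)G],\quad q=\E[\psi(R)^2],\quad\widehat s=\frac1n\sum_i\psi(r_i')G_i,\quad\widehat q=\frac1n\sum_i\psi(r_i')^2.
\]
The vector $\widetilde X-Z\theta$ is centered and independent of $(Z,\eta)$. Hence $\E[\psi(R)\widetilde X]=\E[\psi(R)Z]\,\theta$. This proves \eqref{eq:ratio} and shows that $s=(A/a)\E[\psi(R)Z]$. By the same independence and Lemma~\ref{lem:key}(i) with $g=\psi^2$, every unit $u$ satisfies
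\begin{equation}\label{eq:second}
\E[\psi(R)^2(u\cdot\widetilde X)^2]\le\E[\psi(R)^2Z^2]+q=O(q+J_K).
\end{equation}
The corruptions change $\widehat s$ by at most $\frac2n\sum_{i\in E}|G_i|\le4\eps$, and $\widehat q$ by at most $\eps$. By goodness, every such $\psi$ therefore satisfies
\begin{equation}\label{eq:emp}
|\widehat s-s|\le\sqrt{\eps q}+5\eps,\qquad q/2-2\eps\le\widehat q\le2q+3\eps.
\end{equation}

Apply this to the function $\psi^*$ of Lemma~\ref{lem:key}(ii), for which $s\ge30q/\sqrt2\ge21q$ and $q\ge J_K/4500$. We get $\lambda\ge2\widehat s-\widehat q\ge39q-14\eps$, and so
\begin{equation}\label{eq:Jlambda}
J_K\le120(\lambda+14\eps).
\end{equation}

\paragraph{Case of Small $\lambda$.}
If $\lambda<C_1\kappa\eps$, then \eqref{eq:Jlambda} gives $J_K(a)=O(\kappa\eps)$. This is alternative (i).

\paragraph{Case of Large $\lambda$.}
Suppose that $\lambda\ge C_1\kappa\eps$. The implicit constants below use only $\lambda\ge\eps$ and do not depend on $C_1$. By \eqref{eq:Jlambda}, $J_K=O(\lambda)$.

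Let $\psi$ be the maximizer in Step~\ref{step:fit}. Then $\widehat s\ge\lambda/2$ and $\widehat q\le2\widehat s$. Since $|s|\le\sqrt{qJ_K}$, \eqref{eq:emp} gives
\[
q/2-2\eps\le2\sqrt{qJ_K}+2\sqrt{\eps q}+10\eps.
\]
It follows that $q=O(\lambda)$ and $|\widehat s-s|=O(\sqrt{\eps\lambda})$.

Let $V_i=\psi(y_i-b\cdot X_i+AG_i)X_i$, so that $V_i=V_i'$ for $i\notin E$. For unit $z\in\R^d$ we have $z\cdot X=(\Sigma^{1/2}z,0)\cdot\widetilde X$ and $\|\Sigma^{1/2}z\|_2\le1$. Goodness and \eqref{eq:second} thus give
\[
\Big\|\frac1n\sum_iV_iV_i^T\Big\|_2=O(\lambda),\qquad\Big\|\frac1n\sum_iV_i-\E[\psi(R)X]\Big\|_2=O(\sqrt{\eps\lambda}).
\]
The indicator of the uncorrupted indices is feasible in Step~\ref{step:sdp}. So the chosen weights satisfy $\|\frac1n\sum_iw_iV_i'V_i'^T\|_2=O(\lambda)$.

Let $\widehat\mu=\frac1n\sum_iw_iV_i'$ and $c_i=1-w_i\one\{i\notin E\}\in[0,1]$. Then
\[
\widehat\mu-\frac1n\sum_iV_i=\frac1n\sum_{i\in E}w_iV_i'-\frac1n\sum_ic_iV_i.
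\]
The weights in the two sums on the right total at most $\eps n$ and $2\eps n$. By Cauchy--Schwarz in each direction, both terms have norm $O(\sqrt{\eps\lambda})$. Hence $\|\widehat\mu-\E[\psi(R)X]\|_2=O(\sqrt{\eps\lambda})$.

The step taken is $h=b'-b=A\widehat\mu/\widehat s$. By \eqref{eq:ratio},
\[
h-\Sigma\Delta=\frac{A(\widehat\mu-\E[\psi(R)X])+(s-\widehat s)\Sigma\Delta}{\widehat s}.
\]
Since $\|\Sigma\Delta\|_2\le\|\Delta\|_\Sigma\le A$, this vector has norm $O(A\sqrt{\eps/\lambda})$. That is at most $A/\sqrt{2\kappa}$ if $C_1$ is large enough. Using $\kappa^{-1}I\preceq\Sigma\preceq I$, we conclude that
\begin{align*}
\|\Delta-h\|_\Sigma^2&\le\|\Delta\|_\Sigma^2-2h\cdot\Sigma\Delta+\|h\|_2^2
=\|\Delta\|_\Sigma^2-\|\Sigma\Delta\|_2^2+\|h-\Sigma\Delta\|_2^2\\
&\le\Big(1-\frac1\kappa\Big)A^2+\frac{A^2}{2\kappa}.
\end{align*}
This is alternative (ii). \qed

\section{Proof of Proposition~\ref{prop:pieces}}\label{app:pieces}

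Replace $\eta$ by $\eta/a$, so that $a=1$, and write $f=f_1$. If $\psi\in\Psi_K$ satisfies $\psi m\ge\psi^2$ everywhere, then $J_K\ge\E[\psi(R)^2]$. By Lemma~\ref{lem:key}(ii), it suffices to find such a $\psi$ with
\begin{equation}\label{eq:goal}
\E[\psi(R)^2]\ge\tfrac14\E[\min\{m(R)^2,1\}]-O(\eps).
\end{equation}

\paragraph{Case (c).}
The density $f$ is log-concave, so $m=-f'/f$ is nondecreasing. Obtain $\psi$ by rounding $m$ toward zero into the set $\{0\}\cup\{\pm2^{-j}:j\in\mathbb Z,\ \sqrt\eps\le2^{-j}\le1\}$. Then $\psi$ is monotone and takes $O(\log(1/\eps))$ values. It satisfies $\psi m\ge\psi^2\ge\frac14\min\{m^2,1\}-\eps$ everywhere.

\paragraph{A Construction for Cases (a) and (b).}
Let $U$ be a union of at most $k$ disjoint bounded intervals such that
\begin{equation}\label{eq:outside}
\E\big[\min\{m(R)^2,1\}\one\{R\notin U\}\big]\le2\eps.
\end{equation}
Let $\ell$ be the Lebesgue measure of $U\cap\{|m|>\sqrt\eps\}$. We claim that $O((\ell+k)/\sqrt\eps)$ pieces suffice.

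Bayes' rule gives $m'(r)=1-\Var(Z\mid R=r)\le1$. The locally Lipschitz function
\[
\widetilde m=\sign(m)\min\{(|m|-\sqrt\eps)_+,1\}
\]
therefore has upward variation at most $\ell$ on $U$. As $|\widetilde m|\le1$, its total variation on $U$ is at most $2\ell+2k$. Cut $U$ into $O((\ell+k)/\sqrt\eps)$ intervals, on each of which $\widetilde m$ varies by at most $\sqrt\eps$. On each interval, let $\psi$ be the value of least magnitude that $\widetilde m$ takes on its closure. Let $\psi=0$ outside $U$.

Then $\psi m\ge\psi^2$ everywhere. On $U$ we have $|\psi|\ge\min\{|m|,1\}-2\sqrt\eps$, so $\psi^2\ge\frac12\min\{m^2,1\}-4\eps$. With \eqref{eq:outside}, this proves \eqref{eq:goal}.

\paragraph{Case (a).}
The original scale was at least $\delta$. So some interval $U$ of length $W/\delta+2\sqrt{2\log(2/\eps)}$ contains $R$ with probability at least $1-2\eps$. Apply the construction with $k=1$, bounding $\ell$ by this length.

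\paragraph{Case (b).}
Convolution with a Gaussian preserves unimodality \cite{Ibr56}. Thus $f=\sum_{j\le k}g_j$, where each $g_j$ is smooth and unimodal, takes values in $[0,1]$, and vanishes at infinity. Let $t=\eps/k$ and $U=\bigcup_j\{g_j>t\}$. Since $\min\{m^2,1\}\le|m|$, the left side of \eqref{eq:outside} is at most
\[
\int_{\R\setminus U}|f'|\le\sum_j\int_{\{g_j\le t\}}|g_j'|\le2kt=2\eps.
\]
On $U$ we have $f\ge(g_j+t)/2$ for every $j$. Therefore
\[
\ell\sqrt\eps\le\int_U\frac{|f'|}f\le2\sum_j\int\frac{|g_j'|}{g_j+t}\le4k\log(1+1/t).
\]
The construction uses $O((k/\eps)\log(k/\eps))$ pieces. \qed

\section{Proof of Lemma~\ref{lem:query}}\label{app:query}

Let $h_k$ be the Hermite polynomials, orthonormal under $\normal(0,1)$. We use Cram\'er's inequality and Mehler's formula:
\[
|h_k(t)|\le1.09\,e^{t^2/4},\qquad\sum_{k\ge0}h_k(t)^2s^k=(1-s^2)^{-1/2}e^{t^2s/(1+s)}\quad(0\le s<1).
\]
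Taking $s=b^{-2}$ shows that $|h_k(t)|\le2b^k$ whenever $b\ge3$ and $|t|\le b$.

\paragraph{Hermite Coefficients of the Instance.}
Let $c_k(y)=\E_{P'}[h_k(T)\mid y]$ and $\lambda_k^2=\E_{P'}[c_k(y)^2]$. By Lemma~\ref{lem:match}, $\lambda_1=\lambda_2=\lambda_3=0$. Put $B=C_2\sqrt{3/\eps}$ and $k_0=\lceil B^2\rceil$. We claim that
\begin{equation}\label{eq:lambda}
\lambda_k=O\big(B^{\min\{k,k_0\}-2}\big)\qquad(k\ge4).
\end{equation}
With $\Gamma(y)=1+1/w(y)\le3/\eps$, we have
\[
c_k(y)=\frac{\E_{P_y}[h_k]}{1+w(y)}+\frac{\E_{B_y}[h_k]}{\Gamma(y)}.
\]
The label has density $(1-\eps)(1+w)f_a$ under $P'$. So the first term has second moment at most $\E_P[h_k(T)^2]$. This is $O(1)$ by Cram\'er's inequality, since under $P$ the variable $T$ is a centered Gaussian of variance at most $1/2$.

For the second term, $B_y$ is supported in $[-b,b]$ with $b=C_2\sqrt{\Gamma(y)}\in[3,B]$. Its magnitude is therefore at most $2b^k/\Gamma(y)\le2C_2^2B^{k-2}$. It is also at most $1.09e^{B^2/4}\le1.09B^{k_0-2}$. This proves \eqref{eq:lambda}.

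\paragraph{Expansion of the Query.}
Let $\mathbf A_k(y)$ be the symmetric tensor of degree-$k$ Hermite coefficients of $g(\cdot,y)$. For every unit $v$ it satisfies
\[
\E_{x\sim\normal(0,I)}[g(x,y)h_k(v\cdot x)]=\langle\mathbf A_k(y),v^{\otimes k}\rangle.
\]
For $k\ge1$, Parseval's identity gives $\E_{P'}\|\mathbf A_k(y)\|_F^2\le\Var_{Q_0}(g)\le\mu_0(1-\mu_0)$. By Cauchy--Schwarz, the tensor $\mathbf M_k=\E_{P'}[c_k(y)\mathbf A_k(y)]$ then has
\[
\|\mathbf M_k\|_F\le\lambda_k\sqrt{\mu_0(1-\mu_0)}.
\]

The distribution $Q_v'$ need not have a density, so we first smooth the query. For $0<s<1$, let $g^s(x,y)=\E[g(sx+\sqrt{1-s^2}\,x',y)]$ with $x'\sim\normal(0,I)$. Let $\mu_v^s$ be the mean of $g^s$ under $Q_v'$. The average of $g^s(tv+X^\perp,y)$ over $X^\perp$ is $\sum_ks^k\langle\mathbf A_k(y),v^{\otimes k}\rangle h_k(t)$. This holds for every $t$, because both sides are continuous. The series is dominated by $1.09e^{t^2/4}/(1-s)$, which is integrable under $P'$. Integrating term by term gives
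\begin{equation}\label{eq:series}
\mu_v^s-\mu_0=\sum_{k\ge4}s^k\langle\mathbf M_k,v^{\otimes k}\rangle.
\end{equation}

\paragraph{Moments over the Sphere.}
Let $v'$ be an independent copy of $v$, and let $\ell=\lfloor(d-1)/p\rfloor$. As $p$ is even,
\[
\E_v|\langle\mathbf M_k,v^{\otimes k}\rangle|^p=\langle\mathbf M_k^{\otimes p},\E[v^{\otimes kp}]\rangle\le\|\mathbf M_k\|_F^p\,\big(\E[(v\cdot v')^{kp}]\big)^{1/2}.
\]
Grouping the factors below into $k$ consecutive blocks of $p/2$, we get
\[
\E[(v\cdot v')^{kp}]=\prod_{i=0}^{kp/2-1}\frac{2i+1}{2i+d}\le\prod_{j=1}^k\Big(\frac j{j+\ell}\Big)^{p/2}=\binom{\ell+k}k^{-p/2}.
\]
By \eqref{eq:lambda}, the $L^p$ norm of \eqref{eq:series} is therefore at most
\[
O\big(\sqrt{\mu_0(1-\mu_0)}\big)\sum_{k\ge4}u_k,\qquad\text{where }u_k=B^{\min\{k,k_0\}-2}\binom{\ell+k}k^{-1/4}.
\]
Our assumption on $d$ ensures that $\ell\ge16B^4k_0$. The ratio $u_k/u_{k-1}$ is then at most $1/2$ for $k\le k_0$, and at most $2^{-1/4}$ for $k_0<k\le\ell$. For $k>\ell$ it is at most $(k/(k+1))^2$, since $(1+1/k)^8\le1+\ell/k$. Hence $\sum_{k>\ell}u_k\le(\ell+1)u_\ell\le(\ell+1)2^{-(\ell-4)/4}u_4$, and
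\[
\sum_{k\ge4}u_k=O(u_4)=O(B^2/\ell)=O(p/(\eps d)).
\]
This proves the required bound for $\mu_v^s$, uniformly in $s$.

\paragraph{Removing the Smoothing.}
Let $\overline Q=\E_v[Q_v']$. Given $(T,y)$, the vector $Tv+X^\perp$ is rotationally invariant when $v$ is uniform, and its squared length has a density. Hence $\overline Q$ is absolutely continuous with respect to $Q_0$. The functions $g^s$ are bounded and converge to $g$ in $L^2(Q_0)$ as $s\to1$. It follows that
\[
\E_v|\mu_v^s-\mu_v|^p\le\E_v|\mu_v^s-\mu_v|\le\E_{\overline Q}|g^s-g|\to0,
\]
so the bound passes to $\mu_v$. \qed

\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

Let $\mathcal L(a)=\sup_x\Pr[|\eta-x|\le a]$, and let $\varphi_s$ be the density of $\normal(0,s^2)$, with $\varphi=\varphi_1$. We begin with four bounds on $J$.

\begin{lemma}\label{lem:Jbounds}
For every $a>0$:
\begin{itemize}
\item[(i)] $J(a)=\Omega(\mathcal L(a)^2)$.
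\item[(ii)] If $\Var(\eta)\le1$, then $J(a)\ge a^2/(1+a^2)$.
\item[(iii)] If $\eta\ge0$, then $J(a)=\Omega(\Pr[\eta\le a])$.
\item[(iv)] If $\nu$ has density $f$ and $h(a)=\sup_{|s|\le a}\|\sqrt f-\sqrt{f(\cdot-s)}\|_{L^2}$, then $J(a)=O(h(a)^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For every $x$,
\begin{equation}\label{eq:threshold}
\E[Z\one\{R>x\}]=af_a(x)=\E[\varphi((x-\eta)/a)].
\end{equation}
Testing with threshold functions gives (i). For (ii), apply Cauchy--Schwarz to $\E[m(R)(R-\E R)]=a$.

For (iii), take $\psi=\one\{r\le0\}$. By \eqref{eq:threshold}, $|\E[\psi(R)Z]|=\E[\varphi(\eta/a)]$. Since $\Pr[Z\ge x]\le\sqrt{\pi/2}\,\varphi(x)$ for $x\ge0$, we have $\E[\psi(R)^2]\le\sqrt{\pi/2}\,\E[\varphi(\eta/a)]$. Thus $J(a)\ge\sqrt{2/\pi}\,\varphi(1)\Pr[\eta\le a]$.

For (iv), let $\pi_a$ and $\pi_0$ be the densities of $(Z,\eta+aZ)$ and $(Z,\eta)$. Put $H^2=\int(1+z^2)(\sqrt{\pi_a}-\sqrt{\pi_0})^2$. The triangle inequality gives $h(a|z|)\le(1+|z|)h(a)$, so $H=O(h(a))$. Take $\psi^*$ from Lemma~\ref{lem:key}(ii) with $K=\infty$, and let $q=\E[\psi^*(R)^2]$. Then
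\[
30q=\int z\,\psi^*(r)(\pi_a-\pi_0)\le H\,\big\|\psi^*(\sqrt{\pi_a}+\sqrt{\pi_0})\big\|_{L^2}\le H(2\sqrt q+H).
\]
Hence $q\le H^2$, and $J(a)\le4500q=O(h(a)^2)$.
\end{proof}

The information-theoretic statements rest on the standard depth and two-point arguments of \cite{Gao20,CGR18}, which we recall in the form needed here.

\begin{lemma}\label{lem:it}
With $O(d/\eps^2)$ corrupted samples, some estimator satisfies, with probability at least $0.9$, either $\widehat\beta=\beta$ or $\mathcal L(\|\widehat\beta-\beta\|_\Sigma)=O(\eps)$. If $\nu$ has a bounded unimodal density $f$, then in Huber's model every estimator has error at least $\eps/(2\sup f)$ with probability at least $1/2$ on some instance.
\end{lemma}

\begin{proof}
Let $\Phi(b)=\sup_{u,x}|\E[\sign(u\cdot X)\one\{y-b\cdot X>x\}]|$. Then $\Phi(\beta)=0$. If $a=\|\beta-b\|_\Sigma>0$, the choice $u=\beta-b$ gives
\[
\Phi(b)\ge\sup_x\tfrac12\Pr[|\eta-x|<a|Z|]\ge\tfrac12\Pr[|Z|>1]\,\mathcal L(a).
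\]
Intersections of two halfspaces have VC dimension $O(d)$. So, with probability at least $0.9$, the version of $\Phi$ computed on the corrupted sample is uniformly within $O(\eps)$ of $\Phi$. Its minimizer proves the first claim.

For the second, take $\Sigma=I$ and $\beta\in\{0,ae_1\}$ with $a=\eps/\sup f$. A shift by $s$ moves $\nu$ by at most $|s|\sup f$ in total variation. The two clean distributions are thus within $\eps$ of each other, so they have a common $\eps$-contamination.
\end{proof}

In parts (i)--(iii) below, constants may depend on $\nu$.

\paragraph{Part (i).}
Let $\mathcal I_a=J(a)/a^2$. Fisher information does not increase under convolution and is weakly lower semicontinuous \cite[Section 4.4]{HR09}. Hence $\mathcal I_a$ increases to $\mathcal I(\nu)$ as $a$ decreases to $0$.

Fix $a_0>0$. By Lemma~\ref{lem:Jbounds}(i), $J$ is bounded away from zero on $[a_0,\infty)$. For small $\eps$, any $a$ with $J(a)\le\eps$ therefore has $a<a_0$ and $a^2\mathcal I_{a_0}\le\eps$. Letting $\eps\to0$ and then $a_0\to0$ gives $\limsup\rho_\nu(\eps)/\sqrt\eps\le\mathcal I(\nu)^{-1/2}$. Conversely, $J(a)\le a^2\mathcal I(\nu)$ gives $\rho_\nu(\eps)\ge\sqrt{\eps/\mathcal I(\nu)}$.

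\paragraph{Part (ii).}
A log-concave density is bounded and unimodal, and has $\mathcal L(a)=\Omega(\min\{a,1\})$. By Lemma~\ref{lem:it}, the optimal error is $\Theta(\eps)$. Also $h(a)^2\le2a\sup f$, so Lemma~\ref{lem:Jbounds}(iv) gives $\rho_\nu(\eps)=\Omega(\eps)$.

A jump can occur only at an endpoint of the support. Translating or reflecting $\nu$ does not change $J$, so in that case we may assume that $\eta\ge0$ and $f(0+)>0$. Lemma~\ref{lem:Jbounds}(iii) then gives $J(a)=\Omega(\min\{a,1\})$, and $\rho_\nu(\eps)=O(\eps)$.

If $f$ is continuous, then it is absolutely continuous, and $(f-f(\cdot-s))/s\to f'$ in $L^1$ as $s\to0$. Write
\[
\big(\sqrt f-\sqrt{f(\cdot-s)}\big)^2=|f-f(\cdot-s)|\cdot\frac{|\sqrt f-\sqrt{f(\cdot-s)}|}{\sqrt f+\sqrt{f(\cdot-s)}}.
\]
The last factor is at most $1$ and tends to $0$ wherever $f>0$. Moreover, $f'=0$ almost everywhere on $\{f=0\}$. Dominated convergence gives $h(a)^2=o(a)$. Thus $J(a)=o(a)$, and $\rho_\nu(\eps)/\eps\to\infty$.

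\paragraph{Part (iii).}
Here $f(x)\propto x^{\theta-1}e^{-x}$ for $x>0$. Lemma~\ref{lem:Jbounds}(iii) gives $J(a)=\Omega(\min\{a^\theta,1\})$. For $0<s\le1$, splitting the integral at $2s$ gives
\[
\int\big(\sqrt f-\sqrt{f(\cdot-s)}\big)^2\le2\Pr[\eta\le2s]+\frac{s^2}4\int_s^\infty\Big(\frac{\theta-1}x-1\Big)^2f(x)\,dx=O(s^\theta).
\]
By Lemma~\ref{lem:Jbounds}(iv), $J(a)=O(a^\theta)$ for $a\le1$, and the claim follows.

\paragraph{Part (iv).}
Here $f_a=p\varphi_a+(1-p)\varphi_s$ with $s^2=1+a^2$. Take $\psi(r)=\sign(r)\one\{|r|\le a\}$. By \eqref{eq:threshold},
\[
\E[\psi(R)Z]=2a(f_a(0)-f_a(a))\ge2p(\varphi(0)-\varphi(1)),
\]
while $\E[\psi(R)^2]\le p+a$. So $J(a)=\Omega(p^2/(p+a))$. Use this bound for $a\le p^{2/3}$, and Lemma~\ref{lem:Jbounds}(ii) for larger $a$. We get $J(a)=\Omega(p^{4/3})$ for every $a>0$, so $\rho_\nu(\eps)=0$ when $\eps\le cp^{4/3}$.

In the other direction, for $a\le1$,
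\[
J(a)\le2a^2\int\frac{(p\varphi_a')^2+((1-p)\varphi_s')^2}{(1-p)\varphi_s}=O\Big(\frac{p^2}a+a^2\Big).
\]
If $\eps\ge Cp^{4/3}$ and $a$ is a small constant times $\sqrt\eps$, this is at most $\eps$. Hence $\rho_\nu(\eps)=\Omega(\sqrt\eps)$. Lemma~\ref{lem:Jbounds}(ii) gives $\rho_\nu(\eps)\le\sqrt{2\eps}$ for $\eps\le1/2$. Finally, $\mathcal L(a)\ge p$ for every $a$, so the estimator of Lemma~\ref{lem:it} returns $\beta$ exactly when $\eps\le cp$. \qed

\end{document}
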